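# THE COST OF A STRAIGHT LINE IN SIMPLICIAL ALGORITHMS ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The simplicial algorithm of Talman and Yamamoto runs on the V-triangulation of a polytope, which depends on a freely chosen point in each face. We ask whether these points can be chosen so that straight lines meet few simplices. In general they cannot. There is a simple $n$-polytope with $O(n^3)$ facets on which, for every choice, a random line in a fixed direction meets exponentially many simplices in expectation. On a prism over this polytope we give a random monotone affine problem whose path from the centre has at most $n+3$ linear pieces in expectation, but which requires exponentially many expected pivot steps whenever the points are chosen independently of the problem.

A triangulation defined by random heights removes this loss on every polytope. For affine problems whose constant term has a log-Lipschitz density, its expected number of pivot steps exceeds the expected number of linear pieces of the solution set by a factor polynomial in the dimension, the logarithm of the number of facets, the inverse grid size and the inverse relative noise level. We also show that every $n$-polytope with $N$ vertices has a triangulation without new vertices whose total surface area is $O(n^3\log N)$ times its own.

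**Key words:** stationary point, simplicial algorithm, V-triangulation, directional density, regular triangulation, smoothed analysis

## 1. INTRODUCTION

A simplicial algorithm makes a pivot step for each simplex that its path enters. Todd [16] therefore proposed to compare triangulations by the average number of simplices met by a straight line. Eaves and Yorke [9] related this measure to the surface area of the simplices. For the usual triangulations of $R^n$ it is polynomial in $n$.

Talman and Yamamoto [14] gave a simplicial algorithm for finding a stationary point of a continuous function $f$ on a polytope $C$, that is, a point $x\in C$ with $f(x)\cdot x\ge f(x)\cdot z$ for all $z\in C$. For this purpose they extended the V-triangulation of Doup and Talman [8] from products of simplices to simple polytopes. Given a starting point $v$, one selects a relative interior point, called a projection of $v$, in each face that misses $v$. These points are joined along chains of faces, and the resulting simplices are refined with a grid size $d$.

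The projections are left to the user. On the cube $[-1,1]^n$ the centres of the faces are a good choice. For $d=1$ the triangulation is then cut out by the hyperplanes $x_i=0$ and $x_i=\pm x_j$, so a line crosses at most $n^2+1$ simplices.

In this paper we ask whether every polytope admits a good choice, and if not, whether the fault lies with the polytope or with the triangulation. Let $\mu(T,u)$ be the expected number of simplices of $T$ crossed by a random line with direction $u$. For all $n,k\ge2$ we construct a simple $n$-polytope with at most $8kn$ facets, and a direction $u$, such that

$$\mu(T,u)\ge \frac Kd,\qquad K=\frac{k^{\lfloor n/2\rfloor}}{3\cdot 2^n\,(n+1)!},\tag{1.1}$$

for every V-triangulation $T$ with grid size $d$, whatever the starting point and the projections. For $k=4n^2$ this is exponential in $n$. For fixed $n$ and $m$ facets it has order $m^{\lfloor n/2\rfloor}/d$, the largest order possible. The bound also holds for all barycentric subdivisions and pulling triangulations of this polytope.

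The fault lies with the triangulation. Give the $N$ vertices of any $n$-polytope independent exponential heights, and let $T_h$ be the resulting regular triangulation. We prove that for every $u$

$$E\,\mu(T_h,u)\le125\,n^3(1+\ln N).\tag{1.2}$$

Since $N\le m^n$, this is polynomial in $n$ and $\log m$. From $T_h$ we derive a triangulation on which the algorithm of [14] can run.

Both bounds carry over to the algorithm itself when $f$ is affine. In that case the path does not depend on the triangulation, so the cost of the triangulation can be isolated. We exhibit one random monotone problem on which the expected number of pivot steps is exponential for every V-triangulation fixed in advance, and polynomial for the new triangulation. The starting point is the same in both cases.

Particular triangulations with bad lines are known. Shewchuk [13], building on Amenta and Ziegler [2], constructed Delaunay triangulations in which one line crosses very many simplices. Black and Xue [6] constructed a regular triangulation in which every ray from one point crosses exponentially many. In those results the triangulation is part of the construction. In (1.1) it is chosen by an opponent who knows the polytope and controls a point in every face, and the bound holds on average over lines. Our polytope uses an iterated sawtooth, a device familiar from deformed products [2] and from neural networks [15].

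Logarithmic upper bounds are classical for polygons. In $R^3$, Chazelle and Shouraboura [7] obtained one for every line, with new vertices allowed, and Aronov and Fortune [3] studied the average over lines. A logarithmic bound for every line in higher dimensions was asked for in [1]. Inequality (1.2) gives such a bound for the average line, and we know of no earlier one that is polynomial in the dimension.

The proof of (1.2) borrows from the analysis of the shadow vertex method. Exponential perturbations were used there by Kelner and Spielman [11]. Our two estimates adapt the "good slack" and "good multiplier" arguments of Bach, Black, Huiberts and Kafer [4] and Bach and Huiberts [5]. The additional point is that in our setting the heights themselves bound the total progress along a segment, so that no parameter describing the shape of the polytope remains.

Section 2 recalls the algorithm and the V-triangulation. In Section 3 we construct the polytope and prove (1.1). Section 4 turns this into a lower bound on pivot steps. Section 5 introduces the random triangulation and proves the upper bounds. Section 6 discusses sharpness and limitations.

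## 2. PRELIMINARIES

Let $C\subset R^n$ be an $n$-polytope, $n\ge2$, and let $v\in C$. The outer normal cone of a face $F$ is denoted by $F^*$. If $v\notin F$, the pyramid with apex $v$ and base $F$ is denoted by $vF$. A triangulation $T$ of $C$ is *admissible* if it triangulates every $vF$.

The *cells* of an admissible $T$ are the $(n+1)$-dimensional sets $\sigma\times F^*$, where $v\notin F$ and $\sigma\subset vF$ is a simplex of $T$ with $\dim\sigma=\dim vF$. On their union let $H(x,y)=y-\bar f(x)$, where $\bar f$ is the piecewise linear interpolant of $f$ on $T$. Zero is a *regular value* if every face of a cell that meets $H^{-1}(0)$ has an $n$-dimensional image.

**Theorem 2.1.** (Theorems 2.1 and 3.3 in [14]) Suppose that zero is a regular value. Then $H^{-1}(0)$ is a disjoint union of paths and loops, and it meets each cell in a segment or not at all. If $v$ is not stationary, the component of $(v,f(v))$ is a path ending at a stationary point of $\bar f$.

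By regularity each of these segments passes through the relative interior of its cell. The algorithm makes one pivot step per cell on the path. We denote the number of these cells by $\operatorname{piv}(T)$, and put $\operatorname{piv}(T)=0$ if $v$ is stationary.

Let $f(x)=q-Mx$ be affine. Then $\bar f=f$, and zero is a regular value for almost every $q$. For such $q$ each of the convex sets

$$S_F=\{x\in vF\mid f(x)\in F^*\},\qquad v\notin F,$$

is empty or a segment of positive length. We call the nonempty ones the *pieces* and denote their number by $\nu$. They do not depend on $T$. The problem is *monotone* if $x\cdot Mx\ge0$ for all $x$.

**Lemma 2.2.** If the problem is monotone, zero is a regular value and $v$ is not stationary, then the path traverses all $\nu$ pieces.

**Proof.** Let $\Sigma(t)$ be the set of stationary points of $f$ on $C(t)=(1-t)v+tC$, for $0\le t\le1$. It is nonempty, and by monotonicity it is convex. The graph of $\Sigma$ is compact, so the union of the sets $\Sigma(t)$ is connected.

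This union contains every piece. Conversely, let $x\in\Sigma(t)$ with $x\ne v$. Take the least $t'$ with $x\in C(t')$, and write $x=(1-t')v+t'z$. Then $x\in\Sigma(t')$, and the smallest face $F$ containing $z$ misses $v$. Hence $x\in S_F$. The point $v$ also lies in a piece. Thus the union of the pieces is connected, and so is $H^{-1}(0)$, which is the graph of $f$ over it. □

Next choose a point $v(F)\in F$ for every nonempty face $F$, including $C$. Consider the chains

$$C=F_0\supset F_1\supset\dots\supset F_n,\qquad \dim F_i=n-i,\qquad v(F_{i-1})\notin F_i .$$

Each gives an $n$-simplex with vertices $v(F_0),\dots,v(F_n)$. By induction on the dimension these simplices cover $C$, and different chains give disjoint interiors. We call this collection a *flag dissection*. The V-triangulation with $d=1$ is the case where $v(C)=v$ and the other points are the projections [14, Lemma 5.1]. Barycentric subdivisions and pulling triangulations are also flag dissections.

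Let $1/d$ be a positive integer. Write the points of a $j$-simplex $\sigma$ with ordered vertices $w^0,\dots,w^j$ as

$$w^0+\sum_{i=1}^j a_i(w^i-w^{i-1}),\qquad 1\ge a_1\ge\dots\ge a_j\ge0 .$$

The hyperplanes on which some $a_i$ or some $a_i-a_{i'}$ is a multiple of $d$ cut $\sigma$ into small simplices. This is the refinement of [14, Definition 5.4]. Applying it to every simplex of $T$ gives $T^d$. If $T$ is a triangulation whose vertices are ordered globally, then $T^d$ is a triangulation [10], with mesh size at most $nd\operatorname{diam}C$.

The barycentric coordinates of $\sigma$ are $1-a_1$, the differences $a_i-a_{i+1}$, and $a_j$. Exactly $\binom{j+1}2(d^{-1}-1)$ of the hyperplanes cut $\sigma$. Hence:

(2.1) Each barycentric coordinate of $\sigma$ varies by at most $d$ on a small simplex.

(2.2) A segment meets the relative interiors of at most $j^2/d$ small simplices.

Finally, a *random line with direction $u$* passes through a uniformly distributed point of the orthogonal projection of $C$ on $u^\perp$. The number $\mu(T,u)$ is the expected number of $n$-simplices of $T$ whose interior it meets. Equivalently, it is the sum of the volumes of their projections, divided by the volume of the projection of $C$.

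## 3. A LOWER BOUND FOR THE V-TRIANGULATION

Fix $n,k\ge2$, put $r=\lfloor n/2\rfloor$, and let $K$ be as in (1.1). Write points of $R^n$ as $(s,y)$ with $y\in R^{n-1}$, and let $u^0$ be the direction of the $s$-axis. For a sign vector $\eta\in\{-1,1\}^{n-1}$ put

$$\ell_i=1-\eta_iy_i,\qquad i=1,\dots,n-1 .$$

We shave the cube so that each chain of faces $\{\ell_1=0\}\supset\{\ell_1=\ell_2=0\}\supset\cdots$ has $k^r$ nearby copies. Doing this for all $\eta$ at once will let us move away from each chosen point, wherever it lies.

**Lemma 3.1.** For every $\theta\in(0,1)$ there is a simple $n$-polytope $C\subset[-1,1]^n$ with at most $8kn-2$ facets and the following properties.

(i) $C$ coincides with the cube near every point of the cube with $s=-1$ or $\|y\|_\infty\le1-\theta$.

(ii) For every $\omega\in\{1,\dots,k\}^r$ and every $\eta$ there are faces $C=F_0\supset\dots\supset F_{n-1}$ with $\dim F_i=n-i$. The face $F_i$ depends only on $\omega,\eta_1,\dots,\eta_i$, and $\ell_1,\dots,\ell_i\le\theta$ on $F_i$.

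(iii) Different pairs $(\omega,\eta)$ give different edges $F_{n-1}$.

**Proof.** Define $\varphi$ and $\psi$ at the points $j/k$, $j=0,\dots,k$, by

$$\varphi(j/k)=2(k-j)^2,\qquad \psi(j/k)=2(k-j)^2+(j\bmod 2).$$

Interpolate linearly, and extend the first and last pieces to all of $R$. Let $\varphi_j,\psi_j$ be the affine functions that agree with $\varphi,\psi$ on $J_j=((j-1)/k,j/k)$.

Both sequences of values have negative first differences and positive second differences. Hence all $\varphi_j,\psi_j$ are strictly decreasing, $\varphi=\max_j\varphi_j$ and $\psi=\max_j\psi_j$. On $J_j$ these maxima are attained only at the index $j$. The sawtooth $\zeta=\psi-\varphi$ maps each $J_j$ onto $(0,1)$.

Take $\gamma>\max\{1,\varphi(-1),\psi(-1)\}$ and a small $\varepsilon>0$. Put

$$z_0=s,\qquad z_i=\ell_i/\varepsilon-\gamma s\quad(1\le i\le n-1).$$

Let $C$ be the part of the cube satisfying, for all $\eta$, all $j=1,\dots,k$ and all $i=1,\dots,n-1$, the *cuts of level $i$*

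$$z_i\ge\varphi_j(z_{i-1})\quad(i\text{ odd}),\qquad z_i+z_{i-1}\ge\psi_j(z_{i-2})\quad(i\text{ even}).\tag{3.1}$$

A cut involves at most two signs for odd $i$ and at most three for even $i$. So there are at most $2n+6k(n-1)\le8kn-2$ inequalities in all.

On the cube every $z_i$ is at least $-\gamma$. A cut of level $i$ therefore holds strictly when $z_i>\gamma+\max\{\varphi(-\gamma),\psi(-\gamma)\}$. For small $\varepsilon$ it follows that

$$\text{a cut of level } i \text{ holds strictly at all points of the cube with }\ell_i\ge\theta.\tag{3.2}$$

If $s=-1$, then $z_i\ge\gamma$ for all $i\ge1$, and all cuts hold strictly by the choice of $\gamma$. This proves (i).

Given $\omega$, choose $s\in(0,1)$ whose iterates satisfy $\zeta^{l-1}(s)\in J_{\omega_l}$ for $l=1,\dots,r$. Given also $\eta$, define a point $x(\omega,\eta)$ by

$$z_{2l}=\zeta^l(s),\qquad z_{2l+1}=\varphi(z_{2l}).$$

These numbers lie in $[0,2k^2]$. For small $\varepsilon$ we thus have $0<\ell_i<1$ for all $i$, and the point is interior to the cube.

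At this point the cut of level $i$ with signs from $\eta$ and index $j=\omega_{\lceil i/2\rceil}$ is tight. Every other cut holds strictly. Indeed, another index lowers the right side of (3.1). Reversing a sign increases the corresponding $z$, and the slack of a cut is strictly increasing in each $z$ that occurs in it.

The $n-1$ tight cuts are triangular in $y$, hence linearly independent. Let $F_i$ be the face on which the first $i$ of them are tight. It has dimension $n-i$, and (3.2) gives the rest of (ii). The point $x(\omega,\eta)$ is relatively interior to $F_{n-1}$, and its set of tight cuts determines $(\omega,\eta)$. This gives (iii).

Finally, perturb the constant terms of the cuts slightly and generically. The strict inequalities above persist by compactness, and the points $x(\omega,\eta)$ persist by linear independence. Facets of the cube with a common point have independent normals, so after the perturbation no $n+1$ of the bounding hyperplanes have a common point. Thus $C$ is simple. □

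The next lemma determines how small $\theta$ must be.

**Lemma 3.2.** There is a $\theta\in(0,1/(2n^2)]$, depending only on $n$, with the following property. Let $c^0,\dots,c^{n-1}\in[0,2]^{n-1}$ satisfy

$$c^{i-1}_i\ge1,\qquad c^i_j\le\theta\qquad(1\le j\le i\le n-1).$$

Then their convex hull has volume greater than $1/(2(n-1)!)$, and its interior contains the point $b$ with $b_i=3^{i-n}$.

**Proof.** The conclusions are open conditions. The hypotheses define compact sets which decrease, as $\theta\downarrow0$, to the set for $\theta=0$. So it suffices to treat $\theta=0$.

In that case $c^{n-1}=0$, and $c^0,\dots,c^{n-2}$ form a triangular matrix with diagonal entries at least 1. The volume is therefore at least $1/(n-1)!$. The system $\sum_{j=0}^{n-2}\lambda_jc^j=b$ reads

$$\lambda_{i-1}c_i^{i-1}=b_i-\sum_{j\le i-2}\lambda_jc^j_i .$$

Since $2\sum_{j<i}b_j<b_i$, induction gives $0<\lambda_{i-1}\le b_i$. As $\sum_i b_i<1$, the point $b$ is interior. □

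In the rest of this section and in Section 4, $C$ is the polytope of Lemma 3.1 for this $\theta$. Put $Y=[-1+n^{-2},1-n^{-2}]^{n-1}$. A line crosses a simplex *deeply* if it meets the interior and some barycentric coordinate varies by at least $n^{-2}$ along the intersection.

**Theorem 3.3.** Let $T$ be any flag dissection of $C$. Let $D(y)$ be the number of its simplices crossed deeply by the line $R\times\{y\}$. Then

$$\int_YD(y)\,dy\ge2^{n-1}n^2K,\tag{3.3}$$

and $\mu(T^d,u^0)\ge K/d$ for every grid size $d$. Moreover, some line with direction $u^0$ meets the interiors of at least $k^r/2^{n-1}$ simplices of $T$.

**Proof.** Fix $\omega$. We choose the signs one at a time. Once $\eta_1,\dots,\eta_{i-1}$ are known, so is $F_{i-1}$, and we choose $\eta_i$ such that $\ell_i(v(F_{i-1}))\ge1$. In particular $v(F_{i-1})\notin F_i$. Let $F_n$ be an end point of the edge $F_{n-1}$ different from $v(F_{n-1})$. This chain gives a simplex $\sigma_\omega$ of $T$. By Lemma 3.1(iii) the $k^r$ simplices $\sigma_\omega$ are distinct.

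Let $\tau_\omega$ be the facet of $\sigma_\omega$ with vertices $v(F_0),\dots,v(F_{n-1})$. In the coordinates $\ell_1,\dots,\ell_{n-1}$ the projections of these vertices along $u^0$ satisfy the hypotheses of Lemma 3.2.

Let $U_\omega$ be the projection of the part of $\tau_\omega$ where all $n$ barycentric coordinates are at least $n^{-2}$. Then

$$\operatorname{vol}U_\omega\ge\frac{(1-1/n)^{n-1}}{2(n-1)!}\ge\frac1{6(n-1)!}.$$

On $U_\omega$ the weight of $v(F_{i-1})$ gives $\ell_i\ge n^{-2}$, and the weight of $v(F_{n-1})$ gives $2-\ell_i\ge n^{-2}$. Hence $U_\omega\subset Y$.

A line over a point of $U_\omega$ passes transversally through $\tau_\omega$. The other end of its chord in $\sigma_\omega$ lies on another facet, where one of these $n$ barycentric coordinates is zero. So the crossing is deep. Summing over $\omega$, the integral in (3.3) is at least $k^r/(6(n-1)!)\ge2^{n-1}n^2K$.

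By (2.1) a deep crossing meets at least $1/(n^2d)$ small simplices, and for almost every $y$ it meets their interiors. The projection of $C$ has volume $2^{n-1}$, so $\mu(T^d,u^0)\ge K/d$.

Finally, some sign vector $\eta$ was chosen for at least $k^r/2^{n-1}$ values of $\omega$. For this $\eta$, the line $\ell=b$ meets the interiors of all the corresponding $\sigma_\omega$ by Lemma 3.2. □

For $k=4n^2$ the polytope has fewer than $32n^3$ facets, and Stirling's bound gives

$$K\ge\frac{n^{n-1}}{6(n+1)!}\ge\frac{e^{n-1}}{6(n+1)n^{3/2}} .\tag{3.4}$$

For $k=16$ it has fewer than $128n$ facets, and every flag dissection has a line crossing at least $2^{n-1}$ simplices.

For fixed $n$, a simple polytope with $m$ facets has $O(m^r)$ vertices [12], each in $n!$ maximal chains of faces. By (2.2) every flag dissection then satisfies $\mu(T^d,u)=O(m^r/d)$. Thus on our polytopes the best choice of projections is within a constant factor of the worst.

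## 4. PIVOT STEPS ON THE V-TRIANGULATION

We now make the algorithm travel along a random line of Section 3. Let $C'=C\times[-1,1]\subset R^{n+1}$, with coordinates $(s,y,w)$. This is a simple polytope with at most $m=8kn$ facets. Take $v=0$ and

$$f(s,y,w)=(w-\beta,\ p-y,\ \alpha-s).$$

Thus $f(x)=q-Mx$ with $q=(-\beta,p,\alpha)$ and $M(s,y,w)=(-w,y,s)$. The matrix $M$ is orthogonal. Since $x\cdot Mx=\|y\|^2$, the problem is monotone.

Let $Q$ be the convex set of all $q$ with

$$\tfrac13\le\beta\le\tfrac23,\qquad p\in\beta Y,\qquad 2\le\alpha\le3 .$$

Draw $q$ with density proportional to $\exp(-L\operatorname{dist}(q,Q))$, where $L=40n^2(m+1)$.

**Theorem 4.1.** For this random problem $E\,\nu\le n+3$. For every V-triangulation $T^d$ of $C'$ with starting point $0$, grid size $d$ and projections chosen independently of $q$,

$$E\operatorname{piv}(T^d)\ge\frac K{9d}.$$

**Proof.** The set $Q$ contains a ball of radius $1/8$. Its $t$-neighbourhood therefore lies in a homothetic copy of $Q$ with ratio $1+8t$, and has volume at most $e^{8(n+1)t}\operatorname{vol}Q\le e^{Lt/2}\operatorname{vol}Q$. For $t_0\ge0$ it follows that

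$$\int_{\operatorname{dist}(q,Q)>t_0}e^{-L\operatorname{dist}(q,Q)}\,dq\le\operatorname{vol}Q\int_{t_0}^\infty Le^{-Lt/2}\,dt=2e^{-Lt_0/2}\operatorname{vol}Q .$$

Taking $t_0=0$ gives $\Pr(q\in Q)\ge1/3$. Taking $t_0=\kappa=1/(20n^2)$ gives

$$\Pr(\operatorname{dist}(q,Q)>\kappa)\le2e^{-m-1}\le2^{-m}.\tag{4.1}$$

Suppose that $\operatorname{dist}(q,Q)\le\kappa$ and that zero is a regular value. Then $0<\beta<1$ and $\alpha>1$. Since $\theta\le1/(2n^2)$, we also have

$$(1-\theta)\beta-\|p\|_\infty\ge\frac1{6n^2}-2\kappa>0 .$$

Let $p^t$ be obtained from $p$ by truncating each coordinate to $[-t,t]$. Consider the arc consisting of

$$
\begin{aligned}
&(-t,\ p^t,\ t), &&0\le t\le\beta,\\
&(s,\ p,\ \beta), &&-\beta\le s\le\beta,\\
&(t,\ p,\ t), &&\beta\le t\le1 .
\end{aligned}\tag{4.2}
$$

Let $x\ne0$ be a point of the arc, with last coordinate $t$. The components of $f(x)$ have the following signs.

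- The first is nonpositive, zero and nonnegative on the three parts respectively.
- The last is positive.
- The component $p_i-y_i$ is zero unless $y_i=\pm t$, and then it is zero or has the sign of $y_i$.

So $f(x)$ lies in the normal cone of $[-1,1]^{n+1}$ at $x/t$. By Lemma 3.1(i), $C'$ coincides with this cube near $x/t$. The arc ends at a stationary point on the boundary of $C'$. Hence (4.2) is the path of the algorithm.

The set of inequalities tight at $x/t$ takes at most $n$ values on the first part, and one more on each of the other two. By Lemma 2.2 we get $\nu\le n+2$. In all cases $\nu\le2^m$, so (4.1) gives $E\,\nu\le n+3$.

Now let $F=C\times\{1\}$. The projections define a flag dissection of $F$, and the simplices of $T$ in $vF$ are the pyramids $v\sigma$ over its simplices. The second part of (4.2) is $\beta$ times the chord of $F$ over $y=p/\beta$.

Let $q\in Q$. If this chord crosses $\sigma$ deeply, then a barycentric coordinate of $v\sigma$ varies along the path by at least $\beta/n^2\ge1/(3n^2)$. By (2.1) the path then traverses at least $1/(3n^2d)$ cells over $v\sigma$. Conditional on $q\in Q$, the point $p/\beta$ is uniform in $Y$. By (3.3) the expected number of deep crossings is then at least $n^2K$. Therefore

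$$E\operatorname{piv}(T^d)\ge\frac13\cdot n^2K\cdot\frac1{3n^2d}=\frac K{9d}.\qquad\square$$

## 5. A RANDOM TRIANGULATION OF C

Let $P$ be a $j$-polytope with vertex set $W$, $|W|=N$. Give the vertices independent heights $h_w$ with density $e^{-t}$ on $[0,\infty)$. Let $\Phi$ be the least concave function on $P$ with $\Phi(w)\ge h_w$ for all $w\in W$. Almost surely its domains of linearity form a triangulation $T_h$ of $P$.

For a $j$-simplex $\sigma$ with vertices in $W$, let $g_\sigma$ be the affine function that interpolates the heights of its vertices. Almost surely, $\sigma\in T_h$ if and only if $g_\sigma(w)\ge h_w$ for all $w\in W$. In that case $g_\sigma\ge\Phi$ on $P$, with equality on $\sigma$.

A *wall* is any $(j-1)$-simplex with vertices in $W$. A point of a wall is *$\delta$-marginal* if one of its $j$ barycentric coordinates is less than $\delta$.

Let $S$ be a random subset of $P$ that is empty or a segment of positive length, and let $A\ge1$. We call $S$ *$A$-spread* if it almost surely meets each wall $\tau$ in at most one point, and

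$$\Pr(S\text{ meets }\tau\text{ in a }\delta\text{-marginal point})\le A\delta\,\Pr(S\text{ meets }\tau)\qquad\text{for all }\delta>0.\tag{5.1}$$

**Theorem 5.1.** Let $S$ be $A$-spread and independent of the heights. Let $X$ be the number of $j$-simplices of $T_h$ whose relative interior it meets. Then

$$EX\le125\,(j+1)\,A\,(1+\ln N)\Pr(S\ne\emptyset).$$

**Proof.** The case $j=1$ is trivial, so let $j\ge2$. Put $\pi=\Pr(S\ne\emptyset)$, $\delta=1/(2eA)$ and $h^*=\max_wh_w$. Then $0\le\Phi\le h^*$, and $Eh^*=\sum_{i\le N}1/i\le1+\ln N$.

Call $\sigma$ *firm* if $g_\sigma(w)\ge h_w+1/(j+1)$ for every $w\in W$ that is not a vertex of $\sigma$. Raising the $j+1$ heights of $\sigma$ by $1/(j+1)$ maps the event $\sigma\in T_h$ into the event that $\sigma$ is firm. This translation multiplies the joint density by $e^{-1}$. So $\Pr(\sigma\text{ is firm})\ge e^{-1}\Pr(\sigma\in T_h)$. Let $X'$ count the firm simplices among those counted by $X$. By independence,

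$$EX'\ge EX/e.\tag{5.2}$$

By (5.1), $S$ almost surely misses the relative boundary of every wall. If $S=[a,b]$, it therefore passes from $a$ to $b$ through simplices $\sigma_1,\dots,\sigma_X$, with consecutive ones sharing a facet. It meets at most $X+1$ walls belonging to $T_h$. Let $Z$ count those of them that it meets in a $\delta$-marginal point. By (5.1) and independence,

$$EZ\le A\delta\,(EX+\pi)=\frac{EX+\pi}{2e}.\tag{5.3}$$

We now bound $X'$ for a fixed outcome. Write $g_i=g_{\sigma_i}$, and let $\sigma_{i_0}$ contain the midpoint $c$ of $S$. For $i_0\le i<X$ let $w$ be the vertex of $\sigma_{i+1}$ outside $\sigma_i$. Let $\lambda$ be its barycentric coordinate in $\sigma_{i+1}$, regarded as an affine function on $P$. Then

$$g_i-g_{i+1}=(g_i(w)-h_w)\,\lambda .$$

The function $\lambda$ vanishes where $S$ enters $\sigma_{i+1}$, and it increases towards $b$. Hence $g_i(b)\ge g_{i+1}(b)$.

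Suppose that $i\le X-2$. The facet through which $S$ leaves $\sigma_{i+1}$ has $w$ as a vertex. Unless this facet is counted by $Z$, we have $\lambda\ge\delta$ at the exit point, and so $\lambda(b)\ge\delta$. If in addition $\sigma_i$ is firm, then

$$g_i(b)-g_{i+1}(b)\ge\frac\delta{j+1}.\tag{5.4}$$

On the other hand, the sum of all these nonnegative differences is

$$g_{i_0}(b)-g_X(b)=2\Phi(c)-g_{i_0}(a)-\Phi(b)\le2h^* .$$

So (5.4) holds for at most $2(j+1)h^*/\delta$ indices.

The same argument, directed towards $a$, applies to $3\le i\le i_0$. No facet is used twice in the two arguments together, and at most four indices are left out. Thus, whenever $S\ne\emptyset$,

$$X'\le4+Z+4(j+1)h^*/\delta .$$

Take expectations and use (5.2), (5.3) and the independence of $h^*$ and $S$. This gives

$$EX\le\bigl(8e+1+16e^2(j+1)A(1+\ln N)\bigr)\pi .$$

Since $(j+1)A(1+\ln N)>6$, the stated bound follows. □

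**Corollary 5.2.** Let $P$ be an $n$-polytope with $N$ vertices, $n\ge2$. Then $E\mu(T_h,u)\le125n^3(1+\ln N)$ for every direction $u$. Moreover, $P$ has a regular triangulation without new vertices whose $n$-simplices have total surface area at most $125n^3(1+\ln N)$ times that of $P$.

**Proof.** A random line with direction $u$ almost surely misses every wall parallel to $u$. Given that it meets another wall, the point of intersection is uniform on that wall. Each of its $n$ barycentric coordinates is then less than $\delta$ with probability at most $(n-1)\delta$. So the chord is $n(n-1)$-spread, and Theorem 5.1 gives the first statement.

Multiply this inequality by the volume of the projection of $P$ and integrate over $u$. By Cauchy's surface area formula the second bound holds in expectation, hence for some choice of heights. □

Now let $C$ be any $n$-polytope and let $v\in C$. On each face of $C$, the triangulation $T_h$ of $C$ restricts to the triangulation defined by the heights of that face. Join $v$ to the simplices lying in the faces that miss $v$. This gives an admissible triangulation $G$. Order its vertices and refine it to the admissible triangulation $G^d$.

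If $v$ receives an independent exponential height of its own, then $G$ restricted to $vF$ is exactly the triangulation $T_h$ of the pyramid $vF$, since the height of an apex has no effect. This pyramid has at most as many vertices as $C$. Theorem 5.1 therefore applies in all the sets $vF$.

**Theorem 5.3.** Let $C$ be an $n$-polytope with $m$ facets and $N$ vertices, $n\ge2$, and let $v\in C$.

(i) For every direction $u$,
$$E\mu(G^d,u)\le125\,m\,n^5(1+\ln N)/d .$$

(ii) Let $f(x)=q-Mx$, where $M$ is any fixed matrix. Suppose that $q$ is independent of the heights and has a positive density $\rho$ with $L$-Lipschitz logarithm. Put $\Lambda=L\|M\|\operatorname{diam}C$. Then
$$E\operatorname{piv}(G^d)\le125\,n^3(n+1)(n+\Lambda)(1+\ln N)\,\frac{E\,\nu}d .$$

**Proof.** At most $m$ pyramids $vF$ have dimension $n$, and the projection of each lies in that of $C$. So (i) follows from Corollary 5.2 and (2.2).

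For (ii), fix a face $F$ with $v\notin F$, and let $j=\dim vF$. We show that $S_F$ is $n(n+\Lambda)$-spread in $vF$.

Let $\tau$ be a wall of $vF$. A point $x\in\tau$ lies in $S_F$ if and only if $q=y+Mx$ for some $y\in F^*$. The domain $\tau\times F^*$ of the map $(x,y)\mapsto y+Mx$ has dimension $(j-1)+(n-j+1)=n$. If this map is singular, then $S_F$ almost surely misses $\tau$. Otherwise $S_F$ meets $\tau$ in at most one point. Given that it does, this point has a density on $\tau$ proportional to

$$\chi(x)=\int_{F^*}\rho(y+Mx)\,dy .$$

Let $w$ be a vertex of $\tau$ and let $0<\delta<1$. The map $x\mapsto x'=(1-\delta)x+\delta w$ sends $\tau$ onto the part where the coordinate of $w$ is at least $\delta$. It multiplies volume by $(1-\delta)^{j-1}$. Since $\|x'-x\|\le\delta\operatorname{diam}C$, we have $\chi(x')\ge e^{-\Lambda\delta}\chi(x)$. Hence the coordinate of $w$ is less than $\delta$ with conditional probability at most

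$$1-(1-\delta)^{j-1}e^{-\Lambda\delta}\le(n+\Lambda)\delta .$$

Summing over the at most $n$ vertices of $\tau$ gives (5.1).

By Theorem 5.1 and (2.2), the expected number of cells $\sigma\times F^*$ of $G^d$ that meet $H^{-1}(0)$ is at most

$$\frac{n^2}d\cdot125\,(n+1)\,n(n+\Lambda)(1+\ln N)\Pr(S_F\ne\emptyset).$$

Summing over $F$ proves (ii). □

**Corollary 5.4.** Consider the problem of Section 4 with $k=4n^2$ and starting point $0$. The expected number of pivot steps is $O(n^{12}/d)$ on $G^d$. On every V-triangulation with grid size $d$ and projections independent of $q$, it is $\Omega(e^nn^{-5/2}/d)$.

**Proof.** The lower bound follows from Theorem 4.1 and (3.4). For the upper bound apply Theorem 5.3(ii) in dimension $n+1$. Here $\|M\|=1$, $L=O(n^5)$, $\operatorname{diam}C'=O(\sqrt n)$, $\ln N=O(n\log n)$ and $E\,\nu\le n+3$. □

## 6. REMARKS

Corollary 5.4 compares equal grid sizes. A V-triangulation divides each segment from $v$ to a vertex into $1/d$ edges, so its mesh size is at least $d/2$ times the diameter of the polytope. Requiring the new triangulation to have no larger a mesh size therefore costs only a further factor $O(n)$.

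The factor $m$ in Theorem 5.3(i) is forced by admissibility. If $C$ is a regular $m$-gon and $v$ is its centre, a random line crosses a fixed proportion of the triangles $vF$. The logarithm in Corollary 5.2 is also needed. It is well known that every triangulation of a regular $N$-gon by diagonals has total length at least of order $\log N$ times the perimeter.

Our upper bounds count pivot steps, and so also evaluations of $f$. They do not bound the running time. A replacement step in $G$ can be made by a ratio test over the vertices of the current face, and there may be exponentially many of these. We do not know a triangulation that satisfies Theorem 5.3 and has a polynomial time replacement rule when $C$ is given by inequalities.

The bounds on pivot steps are proved for affine functions only. If the problem is not monotone, $\nu$ also counts pieces on components that the algorithm does not visit. Theorem 4.1 does not cover projections chosen after $f$ is known, although Theorem 3.3 holds for all choices. Finally, Corollary 5.2 concerns the average line and does not settle the question in [1] about every line.
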